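\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sI}{\mathsf{I}}

\title{\bf Optimal Iteration Complexity of Stochastic Derivative-Free Optimization for Every Order of Smoothness and Every Polynomial Simulation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust-region method ASTRO-DF finds an $\epsilon$-stationary point from noisy function values in $\cO(\epsilon^{-2})$ iterations almost surely. Under the same smoothness and noise conditions, we give a derivative-free method that needs $\cO(\epsilon^{-3/2})$ iterations almost surely, with a leading constant independent of the dimension $d$. We then determine the optimal dimension-free iteration exponent for every order of smoothness $p\ge2$ and every simulation budget of order $d^a$, $a\ge2$. For $2\le a<3$ it is $7/4$ if $p=2$ and $5/3$ otherwise. For $a\ge3$ it is $1+1/\min\{p,\max\{\lfloor a\rfloor-1,3\}\}$. In particular, the exponent $1+1/p$ costs order $d^3$ simulation runs for $p=2,3$ and order $d^{p+1}$ runs for every $p\ge4$. The lower bounds hold for all randomized algorithms in sufficiently high dimension.
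\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\E[F(x,\xi)],
\end{equation}
in which $f$ is smooth, bounded below and possibly nonconvex. A solver sees $f$ only through a simulation. One \emph{replication} at $x$ returns $F(x,\xi)$ for a fresh copy of $\xi$. The task in stochastic derivative-free optimization (SDFO) is to find an $\epsilon$-stationary point, meaning one with $\|\nabla f(x)\|\le\epsilon$.

Ha and Shashaani \cite{HS} study ASTRO-DF \cite{SHP} with coordinate direct search. They assume a Lipschitz gradient, a Lipschitz Hessian and sub-exponential noise. Their main theorem bounds the number of iterations by $c_T\epsilon^{-2}+K$ almost surely, where $K$ is a finite random variable and $c_T$ depends on $d$. They leave the simulation cost and its dependence on $d$ open.

Iterations and simulation cost have to be studied together. The replications of one iteration can run in parallel, and a larger budget buys a richer local model. We therefore ask how few iterations are possible when the budget grows like a given power of $d$.

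\paragraph{List of Contributions}
Suppose that the first $p\ge2$ derivatives of $f$ are Lipschitz, so that \cite{HS} is the case $p=2$. For an integer $q\ge1$, put
\begin{equation}\label{eq:theta}
r=\min\{p,\max\{q,3\}\},\qquad
\theta(p,q)=\begin{cases}\frac32+\frac1{2r}&\text{if }q=1,\\[2pt] 1+\frac1r&\text{if }q\ge2.\end{cases}
\end{equation}
\begin{enumerate}
\item With $d^{q+1}\mathrm{poly}(1/\epsilon)$ replications, $\cO(\epsilon^{-\theta(p,q)})$ iterations suffice, up to a factor $\log^2(1/\epsilon)$ when $q<r$. This holds with high probability (Theorem~\ref{thm:upper}), almost surely and in expectation (Theorem~\ref{thm:as}). For $p=q=2$ it replaces $c_T\epsilon^{-2}+K$ by $C\epsilon^{-3/2}+K$, with $C$ independent of $d$ and $\E K<\infty$. All later incumbents are $\epsilon$-stationary as well.
\item With $o(d^{q+2})$ replications, every algorithm needs $\Omega(\epsilon^{-\theta(p,q)})$ iterations (Theorem~\ref{thm:lower}). This is our main result. Together with the upper bound it determines both the exponents and the budgets at which they change (Table~\ref{tab}).
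\item The same exponents hold, with budgets smaller by one factor of $d$, if design points are counted in place of replications. This version allows arbitrary adaptive sampling at the design points.
\end{enumerate}

\begin{table}[ht]\centering
\begin{tabular}{l|cccccc}
 &$2\le a<3$&$3\le a<4$&$4\le a<5$&$5\le a<6$&$6\le a<7$&$7\le a<8$\\\hline
$p=2$&$7/4$&$3/2$&$3/2$&$3/2$&$3/2$&$3/2$\\
$p=3$&$5/3$&$4/3$&$4/3$&$4/3$&$4/3$&$4/3$\\
$p=4$&$5/3$&$4/3$&$4/3$&$5/4$&$5/4$&$5/4$\\
$p=5$&$5/3$&$4/3$&$4/3$&$5/4$&$6/5$&$6/5$\\
$p\ge6$&$5/3$&$4/3$&$4/3$&$5/4$&$6/5$&$7/6$
\end{tabular}
\caption{The optimal exponent of $1/\epsilon$ in a dimension-free iteration bound, among methods that use at most $C(\epsilon)d^a$ replications for some function $C(\cdot)$.}\label{tab}
\end{table}

Section~\ref{sec:prelim} reviews earlier work and fixes the cost model. Section~\ref{sec:alg} describes the methods, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses its limits.

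\section{Preliminaries}\label{sec:prelim}
\subsection{Literature Review}
We group earlier results by the information available to the solver.

\paragraph{noisy function values:}
Besides \cite{HS}, the rate $\cO(\epsilon^{-2})$ is known in expectation for trust regions with random models \cite{BCMS}. With independent replications, ASTRO-DF uses $\widetilde\cO(\epsilon^{-6})$ of them for fixed $d$ \cite{HSP}. Recent work lowers this cost through stratification \cite{ASJ}, common random numbers and random subspaces \cite{DSC,SCD}. Our estimators use sphere sampling \cite{FKM} and bias cancellation in the manner of \cite{PT}.

\paragraph{noisy derivatives:}
Stochastic cubic regularization needs $\cO(\epsilon^{-3/2})$ iterations with high probability \cite{SX}. The closest almost sure result is for Reg-ASTRO \cite{HST}, which needs $\widetilde\cO(\epsilon^{-3/2})$ iterations and $\widetilde\cO(\epsilon^{-9/2})$ samples, given unbiased gradient observations.

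\paragraph{exact derivatives:}
With $p$ derivatives the optimal rate is $\epsilon^{-1-1/p}$ \cite{NP,BGMST,CDHS1}, even with polynomially many parallel queries \cite{ZHTS}. With gradients alone, the exponents $7/4$ and $5/3$ are attained in \cite{CDHS0}. Improving on \cite{CDHS2}, matching lower bounds were proved for deterministic methods in \cite{Zhou} and for randomized methods in \cite{Zh1,Zh2}. Trade-offs between gradient and Hessian queries appear in \cite{ABSZ,Wu}. The first-order lower bounds count single gradient queries, whereas one of our iterations can estimate nearly $d$ gradients even when $a<3$. To our knowledge, the thresholds in Table~\ref{tab} have not been published.

\paragraph{ideas used here:}
Algorithm~\ref{alg:1} is an inexact tensor method of the type in \cite{BGMST}. Algorithm~\ref{alg:2} uses the principle of \cite{CDHS0} that a failed inner iteration reveals a descent direction. It also uses Nesterov's observation, made for convex functions \cite{Nes}, that the quadratic term controls the cubic one. Our hard instances build on the chains of \cite{CDHS1,CDHS2}. For $q=1$ we use the block chains of \cite{Zhou} and a polynomial core as in \cite{Zh2}. Hiding a signal in Gaussian noise and bounding the information round by round follows \cite{SER}, which treats matrices.

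\subsection{Notation}
Vectors carry the Euclidean norm. For a tensor, $\|\sT\|$ is the maximum of $|\sT[v_1,\dots,v_j]|$ over unit vectors. We write $\|s\|_{\sP}^2=s^\top\sP s$, and $I(\cdot\,;\cdot)$ for mutual information. Positive constants $c,C$ depend only on $p$ and $q$, and may change from line to line.

\subsection{Definitions}
\begin{definition}[iteration and budget]
In one \emph{iteration}, or \emph{batch}, an algorithm chooses a finite list of design points, with repetitions allowed, and then receives one independent replication for each entry. The list may depend on all earlier observations and on private randomness. The \emph{budget} is the total number of replications. The output may be any point.
\end{definition}

We count every batch, including those of inner loops, and we do not count arithmetic.

\section{Trust-Region Methods for a Given Budget}\label{sec:alg}
We use Algorithm~\ref{alg:1} if $q\ge r$. Otherwise $r\in\{2,3\}$, and we use Algorithm~\ref{alg:2}. Both are written for a problem scaled so that the constant $\kappa$ of Section~\ref{sec:analysis} equals $1$. If the outer loop ends without returning, the output is $x_0$. The estimators are given in Section~\ref{sec:quality}.

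\begin{algorithm}[ht]
\caption{Full models}\label{alg:1}
Set $X_0=x_0$ and $\Delta=(\epsilon/9)^{1/r}$. For $k=0,\dots,\lfloor\Delta^{-r-1}\rfloor$:
\begin{enumerate}
\item \emph{Model construction.} In one batch, find symmetric $\sT_j$ with $\|\sT_j-\nabla^jf(X_k)\|\le\Delta^{r+1-j}$ for $j=1,\dots,r$. Put $M_k(s)=\sum_{j=1}^r\sT_j[s,\dots,s]/j!$.
\item \emph{Subproblem.} Let $S_k$ minimize $M_k(s)+3\Delta^{r-1}\|s\|^2$ over $\|s\|\le\Delta$.
\item \emph{Update.} Set $X_{k+1}=X_k+S_k$. If $\|S_k\|<\Delta$, return $X_{k+1}$.
\end{enumerate}
\end{algorithm}

When $q<r$, a full model of degree $r$ is too expensive, so Algorithm~\ref{alg:2} builds one on a small subspace. At the incumbent $X_k$, let
\[
\varphi(s)=\Delta^{-r-1}\bigl(f(X_k+\Delta s)-f(X_k)\bigr),\qquad
M(s)=\ip gs+\tfrac12s^\top\sH s+\tfrac16\sT[s,s,s],
\]
where $M$ is the Taylor polynomial of $\varphi$ of degree $r$ at $0$. Thus $\sT=0$ if $r=2$. Put $\sP=\sH+\mu\sI$ with $\mu=36^2+2$. The routine $\textsc{Solve}(b)$ of Lemma~\ref{lem:solve} returns either a unit vector $v$ with $v^\top\sH v\le-3$, or a vector $s$ with $\|\sP s-b\|\le\Delta/8$.

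\begin{algorithm}[ht]
\caption{Subspace models}\label{alg:2}
Set $X_0=x_0$, $\Delta=(\epsilon/111)^{1/r}$ and $J=\lceil\log_2(1/\Delta)\rceil$. For $k=0,\dots,\lfloor5\Delta^{-r-1}\rfloor$:
\begin{enumerate}
\item \emph{Subspace.} Set $s_0=0$. For $j=0,\dots,J-1$, find $b_j$ within $\Delta/8$ of $-g-\frac12\sT[s_j,s_j]$ and call $\textsc{Solve}(b_j)$. Leave this loop if it returns a direction $v$. Otherwise call the result $s_{j+1}$, and leave if $\|s_{j+1}\|>1$. Let $\mathcal S$ be the span of all the returned vectors.
\item \emph{Model construction.} In one batch, find a polynomial $\widehat M$ with $|\widehat M-M|\le1/10$ on the unit ball of $\mathcal S$.
\item \emph{Subproblem.} Let $\hat s$ minimize $\widehat M$ on that ball.
\item \emph{Update.} If $\widehat M(\hat s)\le-1/2$, set $X_{k+1}=X_k+\Delta\hat s$. Otherwise return $X_k+\Delta s_j$ for the last $s_j$ computed.
\end{enumerate}
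\end{algorithm}

\section{Consistency and Complexity Analysis}\label{sec:analysis}
We make two assumptions, with a common constant $\kappa\ge1$.

\begin{assumption}[function]\label{as:f}
The function $f$ is in $C^p(\R^d)$, the derivatives $\nabla f,\dots,\nabla^pf$ are $\kappa$-Lipschitz, and $f(x_0)-\inf f\le\kappa$.
\end{assumption}

\begin{assumption}[noise]\label{as:noise}
For all $x$ and all integers $m\ge2$, $\E|F(x,\xi)-f(x)|^m\le\frac12m!\,\kappa^m$.
\end{assumption}

For $p=2$ these are the smoothness condition of \cite{HS}, taken on $\R^d$, and its moment condition. A problem is \emph{normalized} if $\kappa=1$, which is achieved by dividing $F$ by $\kappa$. In a normalized problem, $f(x)\le f(x_0)$ implies $\|\nabla f(x)\|^2\le2(f(x)-\inf f)\le2$.

\subsection{Useful Existing Results}
We use the following facts. For (F1)--(F3), see \cite{BLM,Led,Ver}.
\begin{itemize}
\item[(F1)] If iid centered variables satisfy $\E|Y|^m\le\frac12m!\,vb^{m-2}$ for $m\ge2$, then the mean of $N$ of them exceeds $\sqrt{2vt/N}+bt/N$ in modulus with probability at most $2e^{-t}$.
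\item[(F2)] For tensors of order $j$ with sides at most $n$, there is a set of at most $(1+4j)^{jn}$ tuples of unit vectors on which every $\sT$ attains at least $\|\sT\|/2$ in modulus. Hence a tensor with iid standard normal entries has norm at most $C_j\sqrt n$, except with probability $e^{-n}$.
\item[(F3)] If $U$ is uniform on a finite product of unit spheres of $\R^n$, $n\ge3$, and $\Psi$ is $L$-Lipschitz, then $\E\exp(cn(\Psi(U)-\E\Psi(U))^2/L^2)\le2$.
\item[(F4)] A symmetric tensor on a Euclidean space attains its norm at equal arguments \cite{Ban}.
\item[(F5)] For $\iota\in(0,1)$ there is an integer $C_\iota$ with the following property. A linear map $\mathcal A:\R^{n\times n}\to\R^{n'}$ with $n'=C_\iota n$ and iid $N(0,1/n')$ entries satisfies $|\|\mathcal AX\|^2-\|X\|_F^2|\le\iota\|X\|_F^2$ for all $X$ of rank at most $2$, with probability tending to one as $n\to\infty$ \cite{CP}.
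\end{itemize}
Let $U$ be as in (F3), let $Y$ be any random element, and let $U'$ be a copy of $U$ independent of $Y$. Suppose that $\Psi(\cdot,y)$ is $L$-Lipschitz for each $y$. The Donsker--Varadhan inequality $\E Z(U,Y)\le I(U;Y)+\log\E e^{Z(U',Y)}$, applied to the exponent in (F3), gives
\begin{equation}\label{eq:DV}
\E\Psi(U,Y)^2\le2\,\E\Psi(U',Y)^2+CL^2\,\frac{I(U;Y)+1}{n}.
\end{equation}

\subsection{Model Quality}\label{sec:quality}
In this subsection and the next, the problem is normalized.

\begin{lemma}\label{lem:est}
Let $\|\nabla f(x)\|\le4$, $1\le j\le r$, $\Delta\in(0,1]$ and $\lambda\ge1$. One batch of at most $C\lambda d^{j+1}\Delta^{-2r-2}$ replications gives a symmetric $\sT_j$ with $\|\sT_j-\nabla^jf(x)\|\le\Delta^{r+1-j}$, with probability at least $1-e^{-\lambda}$.
\end{lemma}
\begin{proof}
For $h\in(0,1]$ and independent uniform unit vectors $u_1,\dots,u_j$, let
\[
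Y_h=(d/h)^j\bigl[F(x+h(u_1+\dots+u_j),\xi)-F(x,\xi')\bigr]\,u_1\otimes\dots\otimes u_j .
\]
The divergence theorem, applied to each $u_i$ in turn, gives $\E Y_h=\E\nabla^jf(x+hV)$, where $V$ is a sum of $j$ independent uniform points of the unit ball. Choose $c_1,\dots,c_r$ with $\sum_lc_l=1$ and $\sum_lc_ll^i=0$ for $1\le i<r$. Taylor expansion of $\nabla^jf$ to order $r-j$ yields
\[
\Bigl\|\sum_lc_l\,\E Y_{lh}-\nabla^jf(x)\Bigr\|\le Ch^{r+1-j}.
\]
Take $h=c\Delta\le1/r$, so that this is at most $\Delta^{r+1-j}/2$.

Fix unit vectors $v_1,\dots,v_j$. Given the $u_i$, the bracket in $Y_{lh}$ has $m$-th absolute moment at most $m!\,C^m$. Also $\E\prod_i|\ip{u_i}{v_i}|^m\le d^{-j}$ for $m\ge2$. So (F1) applies to $Y_{lh}[v_1,\dots,v_j]$, after centering, with $v=Cd^jh^{-2j}$ and $b=Cd^jh^{-j}$. Average $N$ copies of each $Y_{lh}$. By (F2) and a union bound, with probability at least $1-e^{-\lambda}$ all these averages are within
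\[
Ch^{-j}\Bigl(\sqrt{d^j(d+\lambda)/N}+d^j(d+\lambda)/N\Bigr)
\]
of their means. Take $N=\lceil C\lambda d^{j+1}\Delta^{-2r-2}\rceil$, combine the averages with weights $c_l$, and symmetrize.
\end{proof}

Algorithm~\ref{alg:2} also needs $\nabla^2f(X_k)v$ and, if $r=3$, $\nabla^3f(X_k)[v,w]$, for $\|v\|,\|w\|\le1$. To get them to accuracy $\zeta\le1$, take first or mixed second differences, with spacing $c\zeta$, of gradient estimates of accuracy $c'\zeta^3$. By Lemma~\ref{lem:est} with $j=1$, this costs one batch of $C\lambda d^2\zeta^{-C}$ replications. Doing so for all pairs from an orthonormal basis of $\mathcal S$ gives $\widehat M$, at a cost of $C\lambda d^2\Delta^{-C}$.

We call a run \emph{accurate} if every estimate in it meets its tolerance.

\begin{lemma}\label{lem:solve}
Let $\|b\|\le3\Delta^{-3}$. In an accurate run, $\textsc{Solve}(b)$ can be carried out with $C\lambda d^{q+1}\Delta^{-C}$ replications. It takes one batch if $q=2$, and at most $C\Delta^{(1-r)/2}\log(1/\Delta)$ batches if $q=1$.
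\end{lemma}
\begin{proof}
If $q=2$, find $\widehat\sH$ within $\Delta^4/24$ of $\sH$. If $\widehat\sH$ has an eigenvalue at most $-4$, return a corresponding unit eigenvector. Otherwise return $s=(\widehat\sH+\mu\sI)^{-1}b$. Then $\|s\|\le\|b\|$, so the residual is at most $\Delta/8$.

If $q=1$, we use the Lanczos process. Assume $b\neq0$, and put $v_1=b/\|b\|$ and $\zeta=\Delta^4/(48N)$, with $N$ chosen below. For $j=1,\dots,N$, find $w_j$ within $\zeta$ of $\sH v_j$. Let $\alpha_j=\ip{v_j}{w_j}$, and let $\beta_jv_{j+1}$, with $\|v_{j+1}\|=1$, be the part of $w_j$ orthogonal to $v_1,\dots,v_j$. If $\beta_j=0$, stop and replace $N$ by $j$. Let $\sV=[v_1,\dots,v_N]$, and let $\sJ$ be the symmetric tridiagonal matrix with entries $\alpha_j,\beta_j$.

Consider column $j$ of $\sH\sV-\sV\sJ-\beta_Nv_{N+1}e_N^\top$. For $i<j$, its component along $v_i$ is $\ip{\sH v_i-w_i}{v_j}$. The rest of it is a projection of $\sH v_j-w_j$. Hence this matrix has norm at most $N\zeta$, and so does $\sV^\top\sH\sV-\sJ$.

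If $\sJ$ has a unit eigenvector $y$ with eigenvalue at most $-4$, return $\sV y$. Otherwise return $s=\sV y$ with $y=\|b\|(\sJ+\mu\sI)^{-1}e_1$. Then
\[
\|\sP s-b\|\le N\zeta\|b\|+|\beta_Ny_N|\le\Delta/16+|\beta_Ny_N|.
\]
Since $\|\sH\|\le\Delta^{1-r}$, the spectrum of $\sJ+\mu\sI$ lies in $[1,\Lambda]$ with $\Lambda=C\Delta^{1-r}$, and $|\beta_N|\le\Lambda$. Chebyshev polynomials give a polynomial $\pi$ of degree $N-2$ with $|1/t-\pi(t)|\le2e^{-(N-1)/\sqrt\Lambda}$ on this interval. As $\sJ$ is tridiagonal, $e_N^\top\pi(\sJ+\mu\sI)e_1=0$. Thus $|y_N|\le2\|b\|e^{-(N-1)/\sqrt\Lambda}$, and $N=\lceil C\sqrt\Lambda\log(1/\Delta)\rceil$ suffices.
\end{proof}

\subsection{Convergence}
\begin{lemma}\label{lem:conv}
Let $\epsilon\in(0,1]$. In an accurate run, either algorithm keeps $f(X_k)\le f(x_0)$ at every incumbent where it samples, and returns an $\epsilon$-stationary point.
\end{lemma}
\begin{proof}
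\emph{Algorithm~\ref{alg:1}.} For $\|s\|\le\Delta$, Taylor's theorem gives
\[
|f(X_k+s)-f(X_k)-M_k(s)|\le2\Delta^{r+1},\qquad\|\nabla f(X_k+s)-\nabla M_k(s)\|\le3\Delta^r .
\]
If $\|S_k\|=\Delta$, comparison with $s=0$ shows $M_k(S_k)\le-3\Delta^{r+1}$, so $f$ drops by at least $\Delta^{r+1}$. This can happen at most $\Delta^{-r-1}$ times. If $\|S_k\|<\Delta$, then $\nabla M_k(S_k)=-6\Delta^{r-1}S_k$, so $\|\nabla f(X_{k+1})\|\le9\Delta^r=\epsilon$.

\emph{Algorithm~\ref{alg:2}.} On the unit ball, $|\varphi-M|\le1/6$ and $\|\nabla\varphi-\nabla M\|\le1/2$. Also $\|g\|\le\sqrt2\Delta^{-r}$ and $\|\sT\|\le1/\Delta$, so $\|b_j\|\le3\Delta^{-3}$. An accepted step has $\varphi(\hat s)\le-\frac12+\frac1{10}+\frac16<-\frac15$. So at most $5\Delta^{-r-1}$ steps are accepted, and the algorithm returns.

When it returns, $M\ge-1$ on the unit ball of $\mathcal S$. Adding $M(s)$ and $M(-s)$ shows that $s^\top\sH s\ge-2\|s\|^2$ on $\mathcal S$. Hence no direction $v$ was found, and $\|s\|_\sP\ge36\|s\|$ on $\mathcal S$.

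Let $e\in\mathcal S$ have $\|e\|_\sP=1$, and put $a_1=\ip ge$ and $a_3=\sT[e,e,e]/6$. From $M(\pm te)\ge-1$ we get $|a_1t+a_3t^3|\le1+t^2/2$ for $0\le t\le36$. The cases $t=1$ and $t=36$ give $|a_3|\le1/36$ and $|a_1|\le2$. By (F4), applied to $\mathcal S$ with the norm $\|\cdot\|_\sP$,
\[
|\ip gs|\le2\|s\|_\sP,\qquad|\sT[s,s',s'']|\le\tfrac16\|s\|_\sP\|s'\|_\sP\|s''\|_\sP\qquad(s,s',s''\in\mathcal S).
\]
The inner iterates satisfy
\begin{equation}\label{eq:chord}
\sP s_{j+1}=-g-\tfrac12\sT[s_j,s_j]+\varrho_j,\qquad\|\varrho_j\|\le\Delta/4 .
\end{equation}
The inner product with $s_{j+1}$ gives $\|s_{j+1}\|_\sP\le2+\|s_j\|_\sP^2/12+1/4$. By induction $\|s_j\|_\sP\le3$ and $\|s_j\|\le1/12$, so the inner loop ran to $s_J$. Now subtract consecutive instances of \eqref{eq:chord} and take the inner product with $s_{j+1}-s_j$. This gives
\[
\|s_{j+1}-s_j\|_\sP\le\tfrac12\|s_j-s_{j-1}\|_\sP+\Delta/2,
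\]
whence $\|s_J-s_{J-1}\|\le3\cdot2^{1-J}+\Delta\le7\Delta$. Finally,
\[
\nabla M(s_J)=\varrho_{J-1}-\mu s_J+\tfrac12\sT[s_J-s_{J-1},s_J+s_{J-1}]
\]
has norm at most $\frac14+\frac{\mu}{12}+\frac7{12}<110$. So $\|\nabla f(X_k+\Delta s_J)\|\le111\Delta^r=\epsilon$.
\end{proof}

\subsection{Complexity}
Write $\theta=\theta(p,q)$. Let $\tau(\epsilon)=\epsilon^{-\theta}$ if $q\ge r$, and $\tau(\epsilon)=\epsilon^{-\theta}\log^2(2/\epsilon)$ otherwise.

\begin{theorem}\label{thm:upper}
Let $p\ge2$, $q\ge1$ and $\epsilon,\alpha\in(0,1)$, and put $\lambda=C\log(2/(\epsilon\alpha))$. On every normalized problem, the method of Section~\ref{sec:alg} returns an $\epsilon$-stationary point with probability at least $1-\alpha$. It uses at most $C\tau(\epsilon)$ iterations and $C\lambda d^{q+1}\epsilon^{-C}$ replications. If $q\ge r$, it uses at most $C\lambda d^{r+1}\epsilon^{-3\theta}$ replications.
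\end{theorem}
\begin{proof}
There are at most $C\Delta^{-r-1}$ outer steps, and $\Delta^r$ is a constant multiple of $\epsilon$. An outer step takes one batch in Algorithm~\ref{alg:1}. In Algorithm~\ref{alg:2} it takes at most $C\log(1/\Delta)$ batches if $q=2$, and $C\Delta^{(1-r)/2}\log^2(1/\Delta)$ if $q=1$. This gives \eqref{eq:theta}, and Section~\ref{sec:quality} gives the budgets. These counts hold on every sample path.

Lemma~\ref{lem:est} is invoked at most $C\epsilon^{-C}$ times. Its gradient condition holds as long as all earlier estimates met their tolerances. By a union bound over the first failure, the run is accurate with probability at least $1-\alpha$. Now apply Lemma~\ref{lem:conv}.
\end{proof}

To obtain one infinite run, fix a nondecreasing sequence $1\le\kappa_i=\cO(i)$ that is eventually at least $\kappa$. Stage $i=1,2,\dots$ runs the method from $x_0$ on $F/\kappa_i$, with tolerance $2^{-i}/\kappa_i$ and $\alpha=8^{-i}$. The reported incumbent is the output of the last completed stage. Let $T_\epsilon$ be the first iteration from which on every reported incumbent is $\epsilon$-stationary.

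\begin{theorem}\label{thm:as}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold. There is a random variable $K$ with $\E K<\infty$ such that, almost surely,
\[
T_\epsilon\le C\tau(\epsilon/\kappa_{i(\epsilon)})+K\quad\text{for all }\epsilon\in(0,1),\qquad i(\epsilon)=\lceil\log_2(1/\epsilon)\rceil .
\]
In particular, the gradients at the reported incumbents tend to zero almost surely.
\end{theorem}
\begin{proof}
Let $i^*$ be the last stage $i$ whose output is not $2^{-i}$-stationary, or $0$ if there is none. Theorem~\ref{thm:upper} gives $\mathbb P\{i^*\ge i\}\le2\cdot8^{-i}$ once $\kappa_i\ge\kappa$. The first $i$ stages take at most $t_i=C\tau(2^{-i}/\kappa_i)$ iterations, so $T_\epsilon\le t_{i(\epsilon)}+t_{i^*+1}$. Since $\theta<2$, we have $t_i=\cO(4^i)$, and $K=t_{i^*+1}$ has finite mean.
\end{proof}

For $p=q=2$ and $\kappa_i=\kappa$ we obtain $T_\epsilon\le C(\kappa/\epsilon)^{3/2}+K$. Summing over stages in the same way bounds the budget by $\cO(d^3\epsilon^{-9/2}\log(1/\epsilon))$ almost surely. If no bound on $\kappa$ is known, let $\kappa_i\to\infty$. This costs a factor that grows as slowly as one wishes.

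\begin{remark}[small design sets]\label{rem:design}
Forward differences with spacing $h$ on $\binom{d+j}{j}$ points give each entry of $\nabla^jf(x)$ to within $jh$, and hence the tensor to within $jhd^{j/2}$. With small $h$ and polynomially many replications per point, they can replace Lemma~\ref{lem:est}. The iteration bounds above then hold with $Cd^q\epsilon^{-C}$ design points in total. For $p=2$, splitting the batches to respect the limit of $2d+2$ points per iteration in \cite{HS} gives $\cO(\epsilon^{-7/4}\log^2(1/\epsilon))$ iterations with $q=1$, and $\cO(d\epsilon^{-3/2})$ with $q=2$.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $q\ge1$. There is $c>0$ such that, for every $\epsilon\in(0,c]$, there are $\eta>0$ and $d_0$ with the following property. Let $d\ge d_0$. Suppose that a randomized algorithm uses at most $c\epsilon^{-\theta(p,q)}$ iterations and either
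\begin{itemize}
\item[(a)] at most $\eta d^{q+2}$ replications, or
\item[(b)] at most $\eta d^{q+1}$ distinct design points, at which it may even observe $f$ exactly.
\end{itemize}
Then there is a normalized problem, with additive standard normal noise, on which its output is $\epsilon$-stationary with probability less than $1/2$.
\end{theorem}

Case (b) covers sequential sampling rules such as that of ASTRO-DF, since replications can be simulated from exact values. Theorems~\ref{thm:upper} and~\ref{thm:lower} with $q=\lfloor a\rfloor-1$ give Table~\ref{tab}.

Because $\theta(p,2)=\theta(p,3)$, the case $q=2$ follows from $q=3$. So assume that $q=1$ or $q\ge3$, and put $m=\max\{q+1,4\}$.

\subsection{The Hard Instances}
Our starting point is the chain
\begin{equation}\label{eq:ideal}
\sum_{i=1}^D\Bigl(\frac{\|x_i\|^{2\ell}}{2\ell}-\frac{(z_{i-1}+z_i)^{\ell+1}}{\ell+1}\Bigr),\qquad z_i=\ip{u_i}{x_i},\quad z_0=1,
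\end{equation}
with $\ell$ even and hidden unit vectors $u_i$. The odd power pushes every $z_i$ upward, so at a stationary point all the $z_i$ are large. We need a version of degree at most $m$, so that higher smoothness does not help the solver. Each monomial beyond the first link that involves hidden vectors must also contain at least $q+1$ hidden factors. We meet both conditions by adding variables.

Let $\delta>0$ be small and $D=\lfloor\delta^{-r-1}\rfloor$. If $r=p$, let $R$ be a large constant $R_0$. If $r<p$, then $r+1=m$, and we let $R=1/\delta\ge R_0$. Let $K=K_0R^{m-4}$ with $K_0$ a large constant. Both instances have the form $h=\sum_{i=1}^D(\Pi_i-\psi_i)$. All hidden vectors are independent and uniform on the unit sphere of $\R^n$.

\paragraph{The case $q\ge3$}
Fix a small $\iota\le1/2$, take $\mathcal A$ from (F5), and let $B[v,w]=\mathcal A(vw^\top)$ and $\phi(x)=B[x,x]$. By polarization, for unit vectors,
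\begin{equation}\label{eq:rip}
|\ip{B[v,w]}{B[v',w']}-\ip v{v'}\ip w{w'}|\le\iota .
\end{equation}
The mean of $\phi(u)$ over the sphere is $\mathcal A(\sI)/n$, whose expected squared norm is $1/n$. So for large $n$ we can fix an $\mathcal A$ that satisfies \eqref{eq:rip} and $\|\E_u\phi(u)\|\le2/\sqrt n$. The solver may know $\mathcal A$.

Site $i$ has two \emph{blocks}, $x_i\in\R^n$ and $y_i\in\R^{n'}$. Put $\ell=2\lfloor m/2\rfloor$, $z_i=\ip{u_i}{x_i}$, $\tilde z_i=\ip{\phi(u_i)}{y_i}$, $z_0=\tilde z_0=1$, and
\[
\Pi_i=K\|y_i-\phi(x_i)\|^2+\frac{\|y_i\|^\ell}{2\ell}.
\]
If $m$ is odd, let $\psi_i=(z_{i-1}+z_i)^{\ell+1}/(\ell+1)$. If $m$ is even, expand this expression and replace, in each monomial, one factor $z_j^2$ by $\tilde z_j$. In both cases each monomial of $\psi_i$, $i\ge2$, has exactly $m=q+1$ factors. Define the \emph{groups} $U_i=(u_i)$ for $i\le N:=D$, and write $z_i^+=z_i$.

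\paragraph{The case $q=1$}
Let $\ell=2$ and $L=\lfloor\delta^{(1-r)/2}\rfloor$. Site $i$ has one block $x_i=(x_{i,1},\dots,x_{i,3L})\in(\R^n)^{3L}$. Put $z_{i,l}=\ip{u_{i,l}}{x_{i,l}}$, $z_0=z_0^+=1$, and
\begin{gather*}
z_i^-=\sqrt{3/L}\sum_{l\le L}z_{i,l},\qquad z_i^+=\sqrt{3/L}\sum_{l>2L}z_{i,l},\\
Q_i=\|x_i\|^2-\sum_lz_{i,l}^2+9L^2\sum_{l<3L}(z_{i,l+1}-z_{i,l})^2,\\
\Pi_i=KQ_i+\tfrac14\|x_i\|^4,\qquad\psi_i=\tfrac13(z_{i-1}^++z_i^-)^3 .
\end{gather*}
Let $u_i=(3L)^{-1/2}(u_{i,l})_l$ and $z_i=\ip{u_i}{x_i}$. The Laplacian of a path with $3L$ vertices has spectral gap at least $(3L)^{-2}$, so $Q_i\ge\|x_i-z_iu_i\|^2$. The form $Q_i$ is unchanged by translation along $u_i$. The functionals $z_i^\pm$ have norm $\sqrt3$ and take the value $1$ at $u_i$.

List the $u_{i,l}$ lexicographically and cut the list into groups $U_1,\dots,U_N$. Each vector with $L<l\le2L$ is a group by itself, and each maximal run of other vectors is one group. Then $N\ge DL$.

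\paragraph{Extension to the whole space}
Fix smooth nondecreasing functions $\chi_0,\chi_1$ on $[0,\infty)$. We require $\chi_0(t)=t$ for $t\le2$ and $\chi_0(t)=3$ for $t\ge4$, and $\chi_1=0$ on $[0,1]$ and $\chi_1'=1$ on $[2,\infty)$. Let $\rho_R(w)=R\chi_0(\|w\|/R)\,w/\|w\|$. We obtain $\tilde h$ from $h$ in two steps. First replace each block $w$ by $\rho_R(w)$, except inside $Q_i$, where we use $\rho_{1/\delta}(w)$. Then add, for each block, the \emph{wall} $C_0R^m\chi_1(\|w\|/R)$.

\begin{lemma}\label{lem:hard}
The constants $R_0,K_0,C_0,\iota$ and a constant $\epsilon_0\in(0,1]$ can be chosen, depending only on $p$ and $q$, so that the following hold for small $\delta$, large $n$ and all hidden vectors.
\begin{itemize}
\item[(i)] $\tilde h(0)-\inf\tilde h\le CD$, and $\|\nabla^j\tilde h\|\le C\delta^{j-r-1}$ for $2\le j\le p+1$.
\item[(ii)] If $\|\nabla\tilde h\|\le\epsilon_0$ at a point, then $\|x_D\|\le R_0$ and $z_D^+\ge1/4$ there.
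\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: coercivity.} Let $|\psi|_i$ be the sum of the moduli of the monomials of $\psi_i$, in the variables $z,\tilde z$ or $z^\pm$. Let $w_i$ be the vector of all variables of site $i$, and put $\Pi_0=0$. We claim that for each $\gamma>0$, all large $K_0$, and blocks of norm at most $3R$,
\begin{equation}\label{eq:coercive}
|\psi|_i\le\gamma(\Pi_{i-1}+\Pi_i)+C_\gamma,\qquad\|w_i\|\le\gamma\Pi_i+C_\gamma,
\end{equation}
with $C_\gamma$ independent of $K_0,R,\iota$. For $q=1$ the quartic term of $\Pi_i$ alone gives this.

For $q\ge3$ we have $\|\phi(x_i)\|\ge\|x_i\|^2/2$. So $\|y_i\|$ or $\|y_i-\phi(x_i)\|$ is at least $\|x_i\|^2/4$. In the first case $\Pi_i\ge c\|x_i\|^{2\ell}$, and $2\ell>m$. In the second case $\Pi_i\ge K\|x_i\|^4/16\ge cK_0\|x_i\|^m$. Hence, for any $\gamma'>0$ and large $K_0$, we have $\|x_i\|^m\le\gamma'\Pi_i+C_{\gamma'}$. A monomial contains at most one factor $\tilde z_j$, and only when $\ell=m$, in which case $\|y_j\|^m\le2m\Pi_j$. Young's inequality now gives \eqref{eq:coercive}. Fix $\gamma=1/(4m+6)$.

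\emph{Step 2: proof of (i).} By \eqref{eq:coercive}, $\tilde h\ge-CD$, and clearly $\tilde h(0)\le0$. We have $\|\nabla^j\rho_R\|\le CR^{1-j}$. By the chain rule, the $j$-th derivative of each term of $\tilde h$ other than $KQ_i$ is at most $CR^{m-j}$. For $2\le j\le p+1$ this is at most $C\delta^{j-r-1}$, under either choice of $R$. For $KQ_i$ the bound is $CL^2\delta^{j-2}\le C\delta^{j-r-1}$. The summands with even $i$ involve disjoint variables, and so do those with odd $i$. For $j\ge2$, summing over $i$ therefore costs only a factor $2$.

\emph{Step 3: boundedness.} Let $\|\nabla\tilde h\|\le\epsilon_0$. In a block of norm at least $2R$, the wall has radial derivative $C_0R^{m-1}$. The term $KQ_i$ has nonnegative radial derivative, and the remaining terms contribute at most $CR^{m-1}$ in modulus. We choose $C_0$ last, and so large that no such block exists. The maps $\rho$ then act as the identity near the point.

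Apply $\ip{x_i}{\nabla_{x_i}}+2\ip{y_i}{\nabla_{y_i}}$ to $\tilde h$, omitting the second term if $q=1$. This operator sends $\Pi_i$ to at least $2\Pi_i$, is nonnegative on the walls, and multiplies each monomial of $\psi_i$ and $\psi_{i+1}$ by an integer between $0$ and $m+1$. With $|\psi|_{D+1}=0$, we get
\[
2\Pi_i\le(m+1)(|\psi|_i+|\psi|_{i+1})+2\|w_i\|\le\max_j\Pi_j+C .
\]
So all $\Pi_i$ and $\|w_i\|$ are bounded by a constant independent of $K_0,R,\iota$. Take $R_0$ larger than this constant. The walls then vanish near the point.

\emph{Step 4: propagation.} Write $o(1)$ for quantities that are uniformly small when $K_0$ is large and $\iota,\epsilon_0$ are small. Put
\[
a_i=(z_{i-1}+z_i)^\ell+\mathbf 1\{i<D\}(z_i+z_{i+1})^\ell\ge0 .
\]
If $q=1$, Step 3 gives $x_i=z_iu_i+o(1)$, and so $z_i^\pm=z_i+o(1)$. Differentiating along $u_i$ gives $z_i^3=a_i+o(1)$.

If $q\ge3$, Step 3 gives $y_i=\phi(x_i)+o(1)$. By \eqref{eq:rip}, $\tilde z_i=z_i^2+o(1)$ and $\|y_i\|=\|x_i\|^2+o(1)$. For a unit vector $v$, let $\partial$ be the derivative along $(v,B[x_i,v]+B[v,x_i])$ in site $i$. Then $\partial(y_i-\phi(x_i))=0$ and
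\[
\partial z_i=\ip{u_i}v,\qquad\partial\tilde z_i=2z_i\ip{u_i}v+o(1),\qquad\partial\|y_i\|^2=4\|x_i\|^2\ip{x_i}v+o(1).
\]
So $\partial h$ agrees, up to $o(1)$, with the derivative of \eqref{eq:ideal} along $v$. As $v$ is arbitrary, $\|x_i\|^{2\ell-2}x_i=a_iu_i+o(1)$. The inverse of $x\mapsto\|x\|^{2\ell-2}x$ is H\"older continuous with a dimension-free constant.

In both cases, therefore, $z_i=a_i^{1/(2\ell-1)}+o(1)$. In particular $z_i\ge-o(1)$. If $z_{i-1}\ge1/2$, then
\[
z_i\ge(\tfrac12-o(1))^{\ell/(2\ell-1)}-o(1)\ge\tfrac12,
\]
because $\ell/(2\ell-1)\le2/3$. Induction from $z_0=1$ proves (ii).
\end{proof}

\subsection{Information Gained per Iteration}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1$ be a large constant and define $\delta$ by $\delta^r=2C_1\epsilon/\epsilon_0$. Then $N\ge c'\epsilon^{-\theta}$, so we may assume that the algorithm uses $T\le N-2$ iterations. Take $n$ as large as the dimension allows, and ignore the unused coordinates. Below, $C_\epsilon$ denotes quantities that are independent of $n$ and bounded by a fixed power of $1/\epsilon$. In particular $d\le C_\epsilon n$.

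\emph{Step 1: masking.} Expanding into monomials in the hidden vectors gives
\[
\tilde h(x)=h_0(x)+\sum_{\nu\in\mathcal M}\ip{S_\nu}{\Phi_\nu(x)},\qquad|\mathcal M|\le C_\epsilon .
\]
Here $h_0$, which includes $\psi_1$, involves no hidden vector outside $U_1$. Each $S_\nu$ is a tensor product of between $q+1$ and $m$ factors of the form $u$ or $\phi(u)$, taken from at most two consecutive groups. Each $\Phi_\nu(x)$ is a known tensor of rank one and norm at most $C_\epsilon$, built from the truncated blocks.

Let the $G_\nu$ be independent tensors with iid standard normal entries, and set
\[
\hat h=\tilde h+\frac\beta{\sqrt n}\sum_\nu\ip{G_\nu}{\Phi_\nu},\qquad f(x)=C_1^{-1}\delta^{r+1}\hat h(x/\delta),\qquad x_0=0 .
\]
By (F2), for large $n$ the event $\mathcal G=\{\max_\nu\|G_\nu\|\le C\sqrt n\}$ has probability at least $3/4$. Directional derivatives of $\Phi_\nu$ are sums of boundedly many tensors of rank one. So we can take $\beta=1/C_\epsilon$ such that, on $\mathcal G$, the function $\hat h-\tilde h$ and its first $p+1$ derivatives are at most $\epsilon_0/2$ in norm. On $\mathcal G$, Lemma~\ref{lem:hard} then shows that the problem is normalized, and that $x/\delta$ satisfies the conclusion of (ii) whenever $x$ is $\epsilon$-stationary for $f$.

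\emph{Step 2: a stronger oracle.} We work in the variable $x/\delta$ and fix the algorithm's private randomness. We tell it $U_1$. For each query $x$ we give it all the numbers
\[
\ip{S_\nu+\beta n^{-1/2}G_\nu}{\Phi_\nu(x)}+\sigma\xi_\nu,\qquad\nu\in\mathcal M,
\]
with fresh standard normal $\xi_\nu$. In case (a), $\sigma=C_1\delta^{-r-1}|\mathcal M|^{-1/2}$. In case (b), $\sigma=0$. Adding these numbers to $h_0(x)$ and rescaling reproduces the original oracle.

Let $Y_t$ consist of $U_1$ and the observations made before iteration $t$, and let $I_t=I(U_{>t};Y_t)$. Then $I_1=0$. We will show that
\begin{equation}\label{eq:rec}
I_{t+1}\le C_\epsilon\,(n\sqrt\eta+I_t+1).
\end{equation}

\emph{Step 3: the divergence.} Let $\mathcal M_t$ be the set of monomials that involve only $U_{>t}$. Given all hidden vectors $U$, let $\mathbb P_U$ be the law of $Y_{t+1}$. Let $\mathbb P_U'$ be its law when $S_\nu$ is replaced by $0$ for all $\nu\in\mathcal M_t$. Each monomial involves at most two consecutive groups, so $\mathbb P_U'$ depends only on $U_{\le t+1}$. Since the groups are independent,
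\[
I_{t+1}\le I(U_{>t+1};Y_{t+1}\mid U_{\le t+1})\le\E\,\mathrm{KL}(\mathbb P_U\|\mathbb P_U').
\]
Let $\sA_\nu$ have the rows $\Phi_\nu(x)$, for the queries $x$ of iterations $1,\dots,t$. It is a function of $Y_t$. For a fixed design, the observations of monomial $\nu$ are Gaussian with mean $\sA_\nu S_\nu$ and covariance $\sigma^2\sI+\beta^2n^{-1}\sA_\nu\sA_\nu^\top$, independently over $\nu$.

Each row is a function of earlier observations. So the conditional law of each new observation is the one computed for a fixed design. It is normal, with the same variance under both laws. The difference of the two means depends only on the rows and on $S_\nu$, and is zero when the variance is zero. The chain rule thus gives the expectation of the fixed-design divergence:
\begin{equation}\label{eq:KL}
I_{t+1}\le\frac n{2\beta^2}\sum_{\nu\in\mathcal M_t}\E\ip{S_\nu}{\sP_\nu S_\nu},\qquad
\sP_\nu=\sA_\nu^\top\Bigl(\frac{n\sigma^2}{\beta^2}\sI+\sA_\nu\sA_\nu^\top\Bigr)^{+}\sA_\nu ,
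\end{equation}
where $+$ denotes the pseudoinverse. We have $0\preceq\sP_\nu\preceq\sI$. In case (a), $\operatorname{tr}\sP_\nu\le\beta^2\|\sA_\nu\|_F^2/(n\sigma^2)$. In case (b), $\operatorname{tr}\sP_\nu=\operatorname{rank}\sA_\nu$. In both cases the budget gives
\begin{equation}\label{eq:trace}
\|\sP_\nu\|_F^2\le\operatorname{tr}\sP_\nu\le C_\epsilon\eta\,n^{q+1}.
\end{equation}

\emph{Step 4: the recursion.} Let $S_\nu'$ be a copy of $S_\nu$ independent of everything else. Each factor $s$ of $S_\nu$ is a bounded Lipschitz function of one hidden vector, and $\|\E s\|\le2/\sqrt n$. By (F3), for each fixed unit vector $v$,
\begin{equation}\label{eq:moment}
\bigl(\E|\ip sv|^{2m}\bigr)^{1/(2m)}\le Cn^{-1/2}.
\end{equation}
The inner product $\ip{S_\nu}{S_\nu'}$ is a product of at least $q+1$ inner products of factors. By H\"older's inequality, $\Sigma_\nu=\E[S_\nu S_\nu^\top]$ therefore satisfies $\|\Sigma_\nu\|_F^2=\E\ip{S_\nu}{S_\nu'}^2\le Cn^{-q-1}$. With \eqref{eq:trace},
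\[
\E\ip{S_\nu'}{\sP_\nu S_\nu'}=\E\operatorname{tr}(\sP_\nu\Sigma_\nu)\le C_\epsilon\sqrt\eta .
\]
For $\nu\in\mathcal M_t$ and fixed $Y_t$, the Euclidean norm of $\sP_\nu^{1/2}S_\nu$ is a $C$-Lipschitz function of $U_{>t}$. So \eqref{eq:DV} gives
\[
\E\ip{S_\nu}{\sP_\nu S_\nu}\le C_\epsilon\sqrt\eta+C(I_t+1)/n .
\]
Substituting this in \eqref{eq:KL} proves \eqref{eq:rec}.

\emph{Step 5: conclusion.} Iterating \eqref{eq:rec} gives $I_{T+1}/n\le C_\epsilon^N(\sqrt\eta+1/n)$. Let $\Psi=z_D^+\mathbf 1\{\|x_D\|\le R_0\}$, evaluated at the output, which is a function of $Y_{T+1}$. For fixed $Y_{T+1}$, $\Psi$ is a linear $C$-Lipschitz function of $U_N$, and $N>T+1$. By (F3) and \eqref{eq:DV},
\[
\E\Psi^2\le C(I_{T+1}+1)/n .
\]
Choose $\eta$ small and $d_0$ large, so that $\mathbb P\{\Psi\ge1/4\}\le1/4$. This bound is uniform over the private randomness. Conditionally on $\mathcal G$, the algorithm thus succeeds with probability at most $1/3$. Some instance in $\mathcal G$ has the stated property.
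\end{proof}

\begin{remark}[size of the dimension]\label{rem:dim}
The recursion loses a factor $C_\epsilon$ in each iteration, so $1/\eta$ and $d_0$ are exponential in a power of $1/\epsilon$. For the smaller budget $W\le\epsilon^Cd^{q+1}$, the same conclusion holds as soon as $d\ge\epsilon^{-C}$. To see this, take $\beta=0$ and compare with the oracle that drops the monomials of $\mathcal M_t$ in iteration $t$. Under that oracle, the queries of iteration $t$ are independent of $U_{>t}$, and the output is independent of $U_N$, so $\E\Psi^2\le C/n$. By \eqref{eq:moment} and H\"older's inequality, the divergence of that experiment from the true one is at most $C_\epsilon Wn^{-q-1}$. Pinsker's inequality completes the argument.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
Under the smoothness and noise conditions of \cite{HS}, function values alone give almost sure iteration complexity $\cO(\epsilon^{-3/2})$. For every order of smoothness and every polynomial budget of degree at least two in $d$, the best dimension-free iteration exponent is \eqref{eq:theta}. It improves at $d^3$, does not improve at $d^4$, and improves again at each of $d^5,\dots,d^{p+1}$.

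Theorem~\ref{thm:lower} concerns guarantees that are uniform over problems and dimensions. It does not exclude faster rates in a fixed dimension. Outside the range of Remark~\ref{rem:dim}, it also does not exclude iteration bounds that carry a factor $\log d$. Extending it to polynomial dimension for every $q$ is a natural next step. We have not optimized the powers of $1/\epsilon$ in the budget of Algorithm~\ref{alg:2}. Our methods also minimize their polynomial models globally, which is costly for $r\ge3$. Practical versions and numerical tests are left for future work.

\end{document}
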